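# Degree Thresholds for Recovering Latent Positions in Sparse Networks on the Thurston Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse network ties each node mainly to nearby nodes, so its latent configuration must be assembled from local pieces. We determine when this is possible in each of the eight three-dimensional model geometries. The $N$ positions are unknown and evenly spread over a window, which is a geodesic ball or, in $\mathrm{Sol}$, a coordinate box. Ties follow the logistic distance model, with an unknown intercept and a known slope no smaller than the exponential growth rate of volume. The degree is at least a fixed power of $N$.

In $\mathrm{Nil}$ and in constant curvature, every such degree suffices to recover all positions up to one isometry. In $\mathrm{Sol}$ and $\mathbb S^2\times\mathbb R$ the threshold degree is $N^{1/3}$. In $\widetilde{\mathrm{SL}}(2,\mathbb R)$ and $\mathbb H^2\times\mathbb R$ it is $N^{1/2}$. At any larger exponent we find the minimax error up to a factor $N^{o(1)}$. At any smaller exponent every estimator, in the worst case, misplaces a positive fraction of the nodes by at least a multiple of $\log N$, although the tie probabilities and the geometry are still estimated consistently.

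## 1 Introduction

The fitted positions of a latent space model (Hoff et al., 2002) are read as a map of the network. When the network is sparse, the map is much larger than the range of a typical tie. Each small region is located relative to its neighbours, with an error, and the errors accumulate across the map. How fast they accumulate depends on the latent geometry.

Consider a connectome embedded in $\mathrm{Nil}$, $\mathrm{Sol}$ or $\widetilde{\mathrm{SL}}=\widetilde{\mathrm{SL}}(2,\mathbb R)$, as in Celińska-Kopczyńska and Kopczyński (2024). Papamichalis and Ruane (2026) ask what one network says about the positions in such a fit, and whether it reveals the geometry. Given a rank witness, they show that exact distances identify generic configurations locally from six nodes. They also show that small configurations are very hard to tell from those of a product or a constant-curvature space. It remains to decide whether one large observed network locates its nodes.

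Three lines of work are closest to this question. Spencer and Shalizi (2023) obtain sparse latent position models from growing windows and give sufficient conditions for learning Euclidean positions. Dani et al. (2022) reconstruct hard-disc random geometric graphs; in the square their error is below the connection radius once the degree exceeds $N^{3/7}$. Huang et al. (2025, 2026) estimate latent distances on a fixed unknown manifold. To our knowledge no recovery guarantee or recovery threshold was known for sparse networks on the three anisotropic geometries.

This paper finds the threshold exponents for all eight geometries, under the assumptions of Section 3. The guiding picture is an elastic body. A network of degree $\lambda$ has about $\lambda^2$ ties per unit volume, so a strain $s$ costs a divergence of about $s^2\lambda^2$ per unit volume. Recovery fails when a cheap strain moves many nodes far. Showing that it succeeds otherwise is harder. Local estimates carry an incidental-parameter bias (Neyman and Scott, 1948), which need not average out, and assembling the pieces is a nonlinear operation that creates further bias. In $\mathrm{Nil}$ the fibre coordinate magnifies a coherent strain by the square of the radius.

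The results are as follows. Theorem 1 gives the minimax rate and the thresholds, which differ for $\mathrm{Nil}$, $\mathrm{Sol}$ and $\widetilde{\mathrm{SL}}$. Proposition 1 shows that the tie probabilities and the geometry are learned at every polynomial degree. Proposition 2 constructs the deformations that a network cannot see. Proposition 3 and Lemma 1 remove both kinds of bias to any polynomial order. Proposition 4 assembles the positions, using in $\mathrm{Nil}$ a rigidity identity derived from the contact form.

## 2 The geometries and their windows

Let $\mathcal M$ be one of the eight geometries, with distance $d$, base point $o$ and closed balls $B(x,r)$. Let $G$ be the identity component of its isometry group. Spherical and hyperbolic factors have curvature $\pm1$.

**Twisted bundles.** $\mathrm{Nil}$ and $\widetilde{\mathrm{SL}}$ have coordinates $(w,\zeta)$, with $w$ in the Euclidean or the hyperbolic plane. The metric is $ds^2_{\rm base}+\theta^2$ with $\theta=d\zeta-\mathcal A$. In polar coordinates, $\mathcal A=\frac12r^2d\vartheta$ and $\mathcal A=(\cosh r-1)\,d\vartheta$ respectively. The group $G$ preserves $\theta$, and every isometry covers an isometry of the base (Scott, 1983). In $\mathrm{Nil}$ the group law is
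$$(w,\zeta)(w',\zeta')=(w+w',\ \zeta+\zeta'+\tfrac12 w\wedge w'),$$
and $G$ is generated by left translations and rotations of $w$. All these maps are affine in the coordinates.

**Sol.** The law is $(x,y,z)(x',y',z')=(x+e^{-z}x',y+e^zy',z+z')$ and the metric is $e^{2z}dx^2+e^{-2z}dy^2+dz^2$. Here $G$ consists of the left translations. The other isometries arise from sign changes of $x$ and $y$ and from the swap $(x,y,z)\mapsto(y,x,-z)$.

All eight spaces are complete, analytic and simply connected. A Killing field on a small ball therefore extends to $\mathcal M$ (Nomizu, 1960). A distance-preserving map of a small ball into one of the eight spaces extends to an isometry onto that space (Kobayashi and Nomizu, 1963, Chapters IV and VI).

**Windows.** For $R\ge1$ the window is $\Omega=B(o,R)$, except that in $\mathrm{Sol}$ it is the usual Følner box
$$\Omega=\{|x|\le e^R,\ |y|\le e^R,\ |z|\le R\}.$$
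Write $V$ for its volume and $\Omega^t$ for its closed $t$-neighbourhood. Table 1 defines two constants $h$ and $\kappa$.

**Table 1.** Volume growth rate $h$, error exponent $\kappa$, and the threshold degree proved in Theorem 1.

| $\mathcal M$ | $h$ | $\kappa$ | threshold degree |
|---|---|---|---|
| $\mathrm{Nil}$ | 0 | 0 | any power of $N$ suffices |
| $\mathrm{Sol}$ | 1 | 1/2 | $N^{1/3}$ |
| $\widetilde{\mathrm{SL}}$ | 1 | 1 | $N^{1/2}$ |
| $\mathbb R^3$, $\mathbb S^3$ | 0 | 0 | any power of $N$ suffices |
| $\mathbb H^3$ | 2 | 0 | any power of $N$ suffices |
| $\mathbb S^2\times\mathbb R$ | 0 | 1/2 | $N^{1/3}$ |
| $\mathbb H^2\times\mathbb R$ | 1 | 1 | $N^{1/2}$ |

In every case
$$\operatorname{vol}B(o,r)\le C(1+r)^4e^{hr}.\tag{1}$$
In $\widetilde{\mathrm{SL}}$ this follows from $|\mathcal A|\le1$, which gives $|\zeta|\le2r$ on the ball. In $\mathrm{Sol}$, a curve of length $r$ from $o$ whose heights fill $[-s,t]$ has $s+t\le r$, $|x|\le re^s$ and $|y|\le re^t$.

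We have $V=8Re^{2R}$ in $\mathrm{Sol}$ and $V\asymp R$ in $\mathbb S^2\times\mathbb R$. Over a hyperbolic base, $ce^R\le V\le CRe^R$.

## 3 Sparse latent space network models

Given $Z=(z_1,\dots,z_N)$, the undirected ties $Y_{ij}$ are independent Bernoulli variables with
$$\operatorname{logit}p_{ij}=\alpha-\beta\,d(z_i,z_j),\qquad Y_{ii}=0.\tag{2}$$
The intercept $\alpha$ is unknown in a fixed compact interval. The slope $\beta>0$ is known and satisfies $\beta\ge h$. This includes the unit-slope model of Papamichalis and Ruane (2026) on $\mathrm{Nil}$, $\mathrm{Sol}$ and $\widetilde{\mathrm{SL}}$.

The radius $R$ is known and may depend on $N$. Put $\lambda=N/V$, and assume throughout that $\lambda\ge N^a$ for a fixed $a>0$. Fix $\rho>0$ such that $100\rho$ is less than one and less than the injectivity radius.

**Definition 1 (Evenly spread configurations).** For a sufficiently large constant $A$, the class $\mathcal Z$ consists of the configurations in $\Omega^{2\rho}$ with the following property. For $\lambda^{-1/4}\le r\le1$, each ball of radius $r$ contains at most $A\lambda r^3$ nodes. It contains at least $\lambda r^3/A$ nodes if its centre is a node or lies in $\Omega^\rho$.

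By Chernoff's bound, an independent sample from a density comparable to the uniform density on $\Omega^{3\rho/2}$ lies in $\mathcal Z$ with probability tending to one, when $A$ is large enough.

We write $f\lesssim g$ if, for every $\varepsilon>0$, $f\le N^\varepsilon g$ for all large $N$, uniformly in the parameters. For a random variable, $X\prec g$ means $(\mathbb E|X|^q)^{1/q}\lesssim g$ for every finite $q$. Polynomially many bounds of the second kind hold simultaneously, up to $N^\varepsilon$, with probability tending to one.

When $h>0$ the window has diameter $O(\log N)$. Hence (1) gives, in all cases,
$$\sum_j(1+d(z_i,z_j))^2e^{-\beta d(z_i,z_j)}\lesssim\lambda.\tag{3}$$
In particular every expected degree is $\lambda N^{o(1)}$.

## 4 Recovery of the latent positions

### 4.1 Rates and thresholds

Define
$$\ell(\tilde Z,Z)=\inf_{g\in\operatorname{Isom}(\mathcal M)}\max_i d(g\tilde z_i,z_i),\qquad r_N=\lambda^{-1/2}+\frac{V^\kappa}{\lambda}.$$
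Suprema below are over $Z\in\mathcal Z$ and $\alpha$.

**Theorem 1 (Minimax recovery in the eight geometries).** Under the assumptions of Section 3, fix $c>0$.

(i) (*Upper bound.*) If $r_N\le N^{-c}$, there is a randomised estimator $\tilde Z$ such that, for every $\varepsilon>0$,
$$\sup\mathbb P\{\ell(\tilde Z,Z)>N^\varepsilon r_N\}\to0.$$

(ii) (*Lower bound.*) For every estimator and every $\varepsilon>0$,
$$\liminf_N\,\sup\mathbb P\{\ell(\tilde Z,Z)\ge N^{-\varepsilon}\min(r_N,1)\}\ge\tfrac12.$$

(iii) (*Failure for many nodes.*) If $r_N\ge N^c$, there is $c'>0$ such that every estimator satisfies
$$\liminf_N\,\sup\mathbb P\Big\{\text{for every isometry }g,\ \ \#\{i:d(g\tilde z_i,z_i)\ge c'\log N\}\ge c'N\Big\}\ge\tfrac12.$$

Since $V^\kappa/\lambda=N^\kappa\lambda^{-1-\kappa}$, a network of degree $N^{b+o(1)}$, $b>0$, determines its positions if $b>\kappa/(1+\kappa)$ and does not if $b<\kappa/(1+\kappa)$. This is the last column of Table 1.

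The term $\lambda^{-1/2}$ is the error of locating one node when all the others are known. In $\mathrm{Nil}$, assembling the whole configuration therefore costs only a factor $N^{o(1)}$.

### 4.2 What every polynomial degree reveals

**Proposition 1 (Tie probabilities and geometry).** Under the assumptions of Section 3, given $\lambda$ and $\beta$ but not $\mathcal M$, there are estimators $\hat p_{ij}$ and $\widehat{\mathcal M}$ such that, with probability tending to one uniformly in $(Z,\alpha)$,
$$\max_{i,j}|\hat p_{ij}-p_{ij}|\le C\lambda^{-1/10},\qquad\widehat{\mathcal M}=\mathcal M.$$

The failure in Theorem 1(iii) thus occurs in networks whose geometry is evident and whose tie probabilities are well estimated. The proof (Supplement S1) uses common-neighbour counts, following Zhang et al. (2017) and Huang et al. (2025).

### 4.3 Invisible deformations

**Proposition 2 (Shears and earthquakes).** Let $\kappa>0$, $V^\kappa\ge\lambda^{1/2}$ and $0<\varepsilon<1/2$. There are $Z,Z'\in\mathcal Z$ whose network laws, at a common intercept, have Kullback–Leibler divergence tending to zero. There are also at most four sets of nodes, each of size at least $c_\varepsilon N$, with the following property. If an isometry $g$ satisfies $d(gz_i,z_i')\le D$ for some node in each set, then
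$$De^D\ge N^{-3\varepsilon}V^\kappa/\lambda\qquad\text{or}\qquad D\ge R/2.$$

In $\mathrm{Sol}$ the deformation reparametrises the coordinate $x$. Such maps are the standard quasi-isometries of $\mathrm{Sol}$ (Eskin et al., 2013). Their strain is uniform in the height, while their displacement grows exponentially with it.

In $\widetilde{\mathrm{SL}}$ the deformation is a lifted earthquake (Thurston, 1986): one half of the space slides along a vertical wall. Only about $\lambda^2$ ties cross the wall, out of about $\lambda^2V$. Supplement S4 gives the proof and deduces Theorem 1(ii) and (iii).

## 5 Estimation

The estimator aligns local patches, as in group synchronisation (Cucuringu et al., 2012; Abbe et al., 2018). The dyads are first divided into a bounded number of *classes*, which serve as independent samples (Supplement S1). Put
$$\delta=\lambda^{-1/2}\log N,\qquad\eta=\lambda^{-1}.$$

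### 5.1 The pilot and its frame field

Six classes yield a pilot $\hat Z$ whose short distances are accurate to $\delta$. It may be badly distorted on the scale of the window. We describe the distortion by the unknown local alignments
$$\Phi(x)=\arg\min_{g\in\operatorname{Isom}(\mathcal M)}\sum_i\chi(d(x,\hat z_i))\,d(g\hat z_i,z_i)^2,\qquad x\in\Omega.\tag{4}$$
Here $\chi\ge0$ is smooth, equals one near zero and vanishes from $\rho$ onwards.

The form $\omega=\Phi^{-1}d\Phi$ takes values in Killing fields, which we measure at $x$ by $|K|_x=|K(x)|+|\nabla K(x)|$. It does not change when an isometry is applied to $Z$.

**Proposition 3 (Local estimates with negligible bias).** With probability tending to one, the pilot lies in $\mathcal Z$ and the following hold conditionally on the classes used to compute it.

(i) After an isometry is applied to $Z$, $\Phi$ is a smooth map into $G$. The form $\omega$ and its derivatives are $O(\delta)$. If $d(x,\hat z_i)\le2\rho$, then $d(\Phi(x)\hat z_i,z_i)\le C\delta$.

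(ii) Let $x,x'\in\Omega$ with $d(x,x')\le\rho$. Let $f$ be a component of $\omega_{x'}$, or a fixed smooth function of $\Phi(x)^{-1}\Phi(x')$ in a frame at $x$. For every $k$ there is $m$ such that any $m$ unused classes give an estimator with
$$|\mathbb E\hat f-f|\le N^{-k},\qquad\hat f-\mathbb E\hat f\prec\eta.$$
It uses only ties between nodes with $\hat z_i\in B(x,4\rho)$.

The proof (Supplement S2) expands $f$ in multilinear terms whose arguments come from different classes. Taylor expansion with sample splitting is a known device for bias reduction (Koltchinskii and Li, 2023). Here the classes have different nonlinear mean maps, so the expansion is built recursively.

Put $\varphi(x)=\Phi(x)x$ and $\Lambda_x(v)=\omega_x(v)(x)$. Then
$$d\varphi_x=\Phi(x)_*(I+\Lambda_x).\tag{5}$$

### 5.2 Estimable fields

Let $\Sigma$ be $\Omega$ with its volume or, in $\mathbb H^3$, the sphere $\partial\Omega$ with its area. Write $|\Sigma|$ for the total measure and $\|f\|_p=(|\Sigma|^{-1}\int|f|^p)^{1/p}$. A *field* is a function on $\Sigma$ that may depend on $Z$. Tensors are treated through their components in orthonormal frames.

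**Definition 2 (Estimable field).** A field $\xi$ is *estimable* if, for every $k$, a bounded number of arbitrary unused classes give an estimator $\hat\xi$ with
$$\|\mathbb E\hat\xi-\xi\|_p\lesssim N^{-k},\qquad\|\hat\xi\|_p\prec1,\qquad\int f\,(\hat\xi-\mathbb E\hat\xi)\prec\eta\,|\Sigma|^{1/2}\|f\|_p,$$
for every $2<p<\infty$ and uniformly over deterministic $f$.

**Lemma 1 (Calculus of estimable fields).** The form $\omega$ and all bounded known fields are estimable. Estimability is preserved by:

- sums and products;
- known linear operators of norm $\lesssim1$ on every $L^p$, $1<p<\infty$;
- limits with $\|\xi_n-\xi\|_p\lesssim\delta^n$ for each $n$ and each finite $p$.

If $\xi$ is estimable and $f$ is known, with $|f|\le B$ and $\int f^2\le B^2$, then $\int f\xi$ can be estimated with error $\prec B\eta$.

The lemma lets us solve a nonlinear equation by iteration, while the error still averages like white noise of level $\eta$.

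### 5.3 Assembling the positions

**Proposition 4 (Integration).** Suppose that $r_N\le N^{-c}$ and that the conclusions of Proposition 3 hold. Boundedly many unused classes then give $\tilde Z$ such that, for every $\varepsilon>0$,
$$\ell(\tilde Z,Z)\le N^\varepsilon(\delta+\eta V^\kappa)$$
with conditional probability tending to one, uniformly.

Propositions 3 and 4 prove Theorem 1(i). The proof of Proposition 4 is in Supplement S3. Its $\mathrm{Nil}$ case is related to the stability of near-isometries, due to John (1961) in Euclidean space and to Arcozzi and Morbidelli (2008) and Isangulova and Vodopyanov (2013) in sub-Riemannian Heisenberg groups. Those results bound the effect of the worst strain. We need an exact identity through which random strains cancel.

## 6 Conclusion

For evenly spread positions in the windows of Section 2, one sparse network locates its nodes at every polynomial degree in $\mathrm{Nil}$. It does so above exponent $1/3$ in $\mathrm{Sol}$ and above exponent $1/2$ in $\widetilde{\mathrm{SL}}$, and these exponents are sharp. Geometries that nearly agree on small configurations thus differ by powers of $N$ in what they reveal about large ones. Below a threshold, a correctly selected geometry and accurate tie probabilities do not justify reading the fitted coordinates as a global map.

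The results have four limitations.

- The exponents belong to a geometry together with its window. Geodesic balls in $\mathrm{Sol}$ are not treated.
- The lower bounds are minimax over configurations. An exactly known sampling density could carry further information.
- The factors $N^{o(1)}$ are not determined, and bounded or logarithmic degrees are not covered.
- The pilot is defined by an optimisation for which we claim no efficient algorithm.

# Supplementary Material

## S1 Anchors, classes and a first pilot

**Lemma 2 (Anchors).** There are a finite set $\mathcal X=\mathcal X_+\sqcup\mathcal X_-$ in $B(o,\rho/2)$ and $c>0$ with the following properties.

(a) For each $y\in B(o,20\rho)$, each of $\mathcal X_\pm$ contains three points at distance at least $c$ from $y$ such that the gradients at $y$ of the distances to them have $|\det|\ge c$.

(b) If velocities at the points of $\mathcal X$ change all their mutual distances at a common rate, then that rate is zero and the velocities are those of a unique Killing field.

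(c) For $y\in B(o,20\rho)$ and $y'\in\mathcal M$, there is a ball of radius $c$ in $B(o,\rho)$ on which $|d(y,\cdot)-d(y',\cdot)|\ge c\min\{d(y,y'),1\}$.

*Proof.* The directions from $y$ to the interior of $B(o,\rho/2)$ contain an open set. Compactness gives two disjoint finite sets satisfying (a). Add three consecutive points of a minimising geodesic. The function $d_{12}+d_{23}-d_{13}$ is minimal at these points, so the common rate in (b) must be zero.

Call the resulting set $\mathcal X_0$, and enlarge it through finite sets $\mathcal X_n$ with dense union in the open ball. A *flex* is an assignment of velocities that preserves all distances to first order. By (a), a flex of $\mathcal X_n$ is determined by its values on $\mathcal X_0$. The spaces of these values decrease with $n$, so they stabilise at some $n_0$.

A flex of $\mathcal X_{n_0}$ therefore extends to the dense union. By (a) it is locally the solution of three independent linear equations with smooth coefficients, so it extends to a smooth vector field on the ball. This field preserves distances to first order and hence is Killing. Uniqueness also follows from (a). Take $\mathcal X=\mathcal X_{n_0}$, placing the added points in $\mathcal X_+$.

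Part (c) follows from (a) when $y'$ is near $y$, and is immediate when $d(o,y')>30\rho$. In the remaining compact range, the two distance functions cannot agree on $B(o,\rho/2)$, because the value and gradient of $d(y,\cdot)$ at one point determine $y$. Compactness and the Lipschitz property finish the proof. ∎

**Classes.** Assign the nodes independently and uniformly to a bounded number of groups $H_k^\pm$, and put $H_k=H_k^+\cup H_k^-$. Dyads inside $H_k$ belong to class $k$. For $k<l$, dyads between $H_k$ and $H_l$ belong to class $k$ if the two signs agree, and to class $l$ otherwise. Thus, for every node and every $k$, all dyads from that node to one of the two halves of $H_k$ belong to class $k$.

Let $\mathcal Z'\subset\mathcal Z$ contain the configurations in which each group satisfies the lower bound of Definition 1 for $r\ge2\lambda^{-1/4}$, with a larger constant. Chernoff's bound for balls centred at nodes shows that $Z\in\mathcal Z'$ with probability tending to one. We condition on such a partition.

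*Proof of Proposition 1.* Let $H(i)$ be a half of $H_1$ joined to $i$ in class 1. For $i'\in H_1$ put
$$\Delta(i,i')=\max_{l\in H_1\setminus\{i,i'\}}\frac1\lambda\Big|\sum_{k\in H(i)}(Y_{ik}-Y_{i'k})Y_{lk}\Big|.$$
Let $f_j=\lambda^{-1/2}(p_{jk})_{k\in H(i)}$, with $p_{kk}$ given by (2). By Bernstein's inequality, $\Delta(i,i')$ differs from $\max_l|\langle f_i-f_{i'},f_l\rangle|$ by $\prec\lambda^{-1/2}$. By (3) and Lemma 2(c),
$$\|f_j\|\lesssim1,\qquad c\min\{d(z_j,z_{j'}),1\}\le\|f_j-f_{j'}\|\lesssim d(z_j,z_{j'}).$$
Take $l$ within $2\lambda^{-1/4}$ of $z_i$, then within $2\lambda^{-1/4}$ of $z_{i'}$, and subtract. With probability tending to one, for all $i,i'$,
$$c\min\{d(z_i,z_{i'}),1\}^2-N^{o(1)}\lambda^{-1/4}\le\Delta(i,i')\le N^{o(1)}\big(d(z_i,z_{i'})+\lambda^{-1/2}\big).$$
Hence $J_i=\{i'\in H_1:\Delta(i,i')\le\lambda^{-1/5}\}$ has at least $c\lambda^{1/4}$ members, all within $C\lambda^{-1/10}$ of $z_i$.

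Let $\hat p_{ij}$ be the mean of $Y$ over $J_i\times J_j$. Hoeffding's inequality and a union bound show that, simultaneously for all node sets $J,J'$, the mean over $J\times J'$ deviates from its expectation by at most $C(\log N/\min(|J|,|J'|))^{1/2}$, with probability tending to one. For our sets this is $\lesssim\lambda^{-1/8}$, which proves the first claim.

The case $i=j$ estimates $\alpha$. Inverting the link then gives estimates $\hat d_{ij}$ of $\min\{d(z_i,z_j),40\rho\}$ with error $O(\lambda^{-1/10})$.

For each geometry $T$, consider all placements of a subset of the nodes in a ball of radius $\rho$ in $T$. Score a placement by its covering radius in the ball plus its largest discrepancy from the $\hat d_{ij}$, and select the geometry with the least score. For $T=\mathcal M$ the least score tends to zero. If it tended to zero along a sequence for another $T$, a limit would map the ball of $T$ into $\mathcal M$ preserving distances. This forces $T=\mathcal M$. ∎

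Call $(\hat Z,\hat\alpha)$ a *pilot of accuracy $\delta_0$ and range $L$* if $\hat Z\in\mathcal Z'$, $|\hat\alpha-\alpha|\le\delta_0$, and the distances of $\hat Z$ and $Z$, truncated at $L$, differ by at most $\delta_0$. The truth belongs to $\mathcal Z'$. So a near-minimiser over $\mathcal Z'$ of the largest discrepancy from the $\hat d_{ij}$ is a pilot of accuracy $C\lambda^{-1/10}$ and range $40\rho$.

## S2 Local estimation

Condition on a pilot of accuracy $\delta_0\le C\lambda^{-1/10}$ and range $L\in\{10\rho,40\rho\}$. The *patch* at $x\in\Omega$ is $I=\{i:\hat z_i\in B(x,L/3)\}$. It has of order $\lambda$ nodes. Move $x$ to $o$ and use normal coordinates.

A vector $u=(u_0,(u_i)_{i\in I})$ represents the intercept $\hat\alpha+u_0$ and the positions $\hat z_i+u_i$, with tie probabilities $p_{ij}(u)$. Write $\|u\|$ for the supremum norm and $\|u\|_1=|u_0|+|I|^{-1}\sum_i|u_i|$. Define the slice
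$$\mathcal E=\Big\{u:\sum_{i\in I}u_i\cdot K(\hat z_i)=0\text{ for all Killing fields }K\Big\}.$$
The normalised Gram matrix of the Killing fields on the patch is uniformly positive definite. Hence the orthogonal projection $\Pi$ onto $\mathcal E$ changes each coordinate of $u$ by at most $C\|u\|_1$.

A function of $u$ is called *smooth* if its derivatives of each order are bounded with respect to $\|\cdot\|$ on a fixed ball about zero, uniformly in $N$ and in the patch.

**Lemma 3 (One class gives a chart).** For each unused class $k$ there is a statistic $S_k\in\mathcal E$, linear in the residuals $Y_{ij}-p_{ij}(0)$ of that class in the patch, with the following properties.

(a) Its mean $\Psi_k(u)$ is smooth, $\Psi_k(0)=0$, and $D\Psi_k(0)$ is the identity on $\mathcal E$.

(b) $\|S_k-\Psi_k(u)\|$ is at most a constant times the largest deviation among $O(\lambda)$ means, each of at least $c\lambda$ ties.

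(c) If $l$ is linear and $|l(v)|\le\|v\|_1$, then $l(S_k-\Psi_k(u))\prec\eta$.

Moreover, the true patch is congruent to one represented by some $u\in\mathcal E$ with $\|u\|\le C\delta_0$.

*Proof.* Fix a small $r_0>0$. For each anchor $x_s\in\mathcal X_\pm$, let $C_s$ contain the nodes of $H_k^\pm$ whose pilot positions are within $r_0$ of $x_s$. We describe a linear procedure and follow its effect on the derivative of the mean in a direction $v$. Put
$$m(v)=|v_0|+\sum_s|C_s|^{-1}\sum_{j\in C_s}|v_j|,$$
and let $\bar v_s$ be the mean of $v$ on $C_s$. Implied constants below do not depend on $r_0$.

First average the residuals over the blocks $C_s\times C_t$, $s\ne t$. Up to $O(r_0m(v))$, the derivative is that of the tie probabilities among the anchors in the direction $(v_0,(\bar v_s))$. By Lemma 2(b), a fixed pseudo-inverse returns
$$\big(v_0,\ (\bar v_s-K(x_s))_s\big)+O(r_0m(v))$$
for some Killing field $K$.

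Next, for each node $i$, choose three anchors by Lemma 2(a), from the half joined to $i$ in class $k$. Average the residuals from $i$ to each of their clusters. Subtract the linear contributions of the intercept and anchor displacements just computed, and solve the three equations for the displacement of $i$. Killing fields preserve distances, so the result has derivative
$$v_i-K(\hat z_i)+O\big(r_0(|v_i|+m(v))\big).$$

Now apply $\Pi$, which removes $K$. On $\mathcal E$ the derivative becomes $I+T$, where $T$ has norm $O(r_0)$ for both $\|\cdot\|$ and $m+\|\cdot\|_1$. Fix $r_0$ so that both norms of $T$ are at most $1/2$. The norm $m+\|\cdot\|_1$ is then equivalent to $\|\cdot\|_1$. Applying $(I+T)^{-1}$ defines $S_k$.

All distances used are bounded away from zero and lie below the injectivity radius. This gives (a), and (b) holds by construction. Changing one tie changes $S_k$ by $O(\lambda^{-2})$ in $\|\cdot\|_1$. There are $O(\lambda^2)$ ties, so Hoeffding's inequality gives (c).

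For the last claim, move the true patch into a fixed bounded set by an isometry. Any limit of the correspondences $\hat z_i\mapsto z_i$ preserves distances and is defined on all of $B(o,\rho)$. It agrees with an isometry on that ball, and by Lemma 2(c) on its whole domain. So we may take $\|u\|=o(1)$ uniformly. By the implicit function theorem, a further small isometry puts $u$ in $\mathcal E$. Finally $p_{ij}(u)-p_{ij}(0)=O(\delta_0)$, so $\Psi_k(u)=O(\delta_0)$, and (a) gives $\|u\|\le C\delta_0$. ∎

**Lemma 4 (Removing the bias).** Let $f$ be smooth on $\mathcal E$. From $n$ unused classes one can compute $\hat f$ with
$$|\mathbb E\hat f-f(u)|\le C\delta_0^{n+1},\qquad|\hat f-\mathbb E\hat f|\le Ct(1+t)^n,$$
where $t=\max_k\|S_k-\Psi_k(u)\|$. If $|Df(0)v|\le C\|v\|_1$ and $\delta_0=\delta$, then $\hat f-\mathbb E\hat f\prec\eta$.

*Proof.* Number the classes $1,\dots,n$. Each $\Psi_k$ has a smooth local inverse. Starting from $F_0=f$, define smooth families of $k$-linear forms by
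$$F_k(u)[\,\cdot\,,v]=\int_0^1D(F_{k-1}\circ\Psi_k^{-1})(s\Psi_k(u))\,v\;ds.$$
Then $F_{k-1}(u)=F_{k-1}(0)+F_k(u)[\,\cdot\,,\Psi_k(u)]$. Repeated substitution gives
$$f(u)=\sum_{k=0}^nF_k(0)[\Psi_1(u),\dots,\Psi_k(u)]+O(\|u\|^{n+1}).$$
By independence of the classes, the sum is the expectation of
$$\hat f=\sum_{k=0}^nF_k(0)[S_1,\dots,S_k].$$
Multilinearity gives the bound in terms of $t$.

For the last claim, $F_1(0)=Df(0)$, so Lemma 3(c) controls the linear term. The terms with $k\ge2$ are $\prec\delta^2\lesssim\eta$. ∎

*Proof of Proposition 3.* Start from the first pilot. For each node $i$ take a patch centred within $2\rho$ of $\hat z_i$. It contains every $j$ with $d(\hat z_i,\hat z_j)\le11\rho$, and all other nodes have true distance above $10\rho$ from $i$.

Apply Lemma 4 with $n=5$ to the coordinates of $u$. With probability tending to one, this estimates $\alpha$ and all distances truncated at $10\rho$ within $C(\log N/\lambda)^{1/2}$. Refitting over $\mathcal Z'$ gives a pilot of accuracy $\delta$ and range $10\rho$. This is the pilot of Section 5.

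Take its patch at $x$, and let $d(x,x')\le\rho$. The objective (4) at $x'$, divided by $\lambda$, involves only nodes of this patch. It is smooth in $(g,x',u)$ for $g$ near the identity. At $u=0$ it vanishes at the identity, has uniformly positive definite Hessian there, and is bounded away from zero outside any neighbourhood of the identity.

Hence, up to the isometry of Lemma 3, $\Phi(x')$ is a smooth function of $(x',u)$ that equals the identity at $u=0$. Since $\|u\|\le C\delta$ and $\Omega$ is connected, (i) follows.

The objective is an average over nodes. Its derivatives in $(g,x')$ therefore have $u$-derivatives bounded by $C\|v\|_1$. By implicit differentiation, the same bound holds for each $f$ in (ii). Lemma 4 with $n$ large gives (ii). ∎

*Proof of Lemma 1.* Divide $\Sigma$ into cells around a maximal $\rho$-separated set. On each cell estimate $\omega$ from the patch at its centre. The cells fall into boundedly many families within which the estimators are independent. The Minkowski and Marcinkiewicz–Zygmund inequalities give
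$$\int f(\hat\omega-\mathbb E\hat\omega)\prec\eta\Big(\sum_{\rm cells}\Big(\int_{\rm cell}|f|\Big)^2\Big)^{1/2}\le C\eta|\Sigma|^{1/2}\|f\|_2.$$
The other two requirements follow pointwise from Proposition 3. So $\omega$ is estimable.

For a product, compute $\hat\xi$ and $\hat\xi'$ from disjoint classes. Hölder's inequality controls the bias and the norm. For the fluctuation write
$$\hat\xi\hat\xi'-\mathbb E\hat\xi\,\mathbb E\hat\xi'=(\hat\xi-\mathbb E\hat\xi)\,\hat\xi'+(\mathbb E\hat\xi)(\hat\xi'-\mathbb E\hat\xi').$$
In the first term condition on $\hat\xi'$, and use $\|f\hat\xi'\|_{p'}\prec\|f\|_p$ for $2<p'<p$. The second term is treated in the same way.

For an operator, apply its adjoint to $f$. For a limit, take $n$ with $\delta^n\le N^{-k}$. Sums and known fields are immediate.

In the last claim, $|\Sigma|^{1/2}\|f\|_p\le|\Sigma|^{1/2-1/p}B$ and $|\Sigma|\le CN$. Take $p$ arbitrarily close to $2$. The bias is negligible for $k=3$. ∎

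## S3 Proof of Proposition 4

For each node fix a point of $\Omega$ within $2\rho$ of $\hat z_i$. By Proposition 3(i), it suffices to estimate the image of $\hat z_i$ under $\Phi$ at that point. We may apply any one isometry to $Z$.

If $x,x'$ are joined in $\Omega$ by a path of bounded length, then $\Phi(x)^{-1}\Phi(x')$ moves points at bounded distance from $x$ by $O(\delta)$. The pilot itself therefore suffices in $\mathbb S^3$ and whenever $R$ is bounded. Assume from now on that $R$ exceeds a large constant.

### S3.1 Nil and Euclidean space

In $\mathrm{Nil}$ let $w$ be the base coordinate and $Q=4$. In $\mathbb R^3$ let $w$ be the identity and $Q=3$. Large balls have volume of order $r^Q$.

Let $X_j$ be the left-invariant horizontal fields with $X_jw_k=\mathbf 1_{j=k}$. In $\mathrm{Nil}$, $[X_1,X_2]=\partial_\zeta$. In $\mathbb R^3$ every direction counts as horizontal. All these fields are divergence-free.

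**Step 1: differential identities.** Let $\Theta(x)$ be the rotational part of the action of $\Phi(x)$ on $w$. Put
$$U=\Theta-I,\qquad W=w\circ\varphi,\qquad u=W-w.$$
Call a field a *remainder* if it is a polynomial in $(U,\omega)$ with bounded known coefficients, in which every monomial contains a factor of $\omega$ or two factors of $U$. By (5) and $\Theta^{\mathsf T}\Theta=I$, the following are remainders:
$$dU,\qquad X_ku_l-U_{lk},\qquad U+U^{\mathsf T},\qquad s_{kl}:=X_ku_l+X_lu_k.$$

In $\mathrm{Nil}$, (5) also gives $\varphi^*\theta=\theta+\tau$, where $\tau=\theta\circ\Lambda$. Pull back the identity $dw_l\wedge d\theta=0$ and use $d\theta=-dw_1\wedge dw_2$. This gives
$$(\partial_\zeta u_l)\,\mathrm{dvol}=dW_l\wedge dw_1\wedge dw_2=dW_l\wedge d\tau=-d(dW_l\wedge\tau).\tag{6}$$
So $\partial_\zeta u_l$ is the divergence of a remainder. In both geometries,
$$2X_jX_ku_l=X_js_{kl}+X_ks_{jl}-X_ls_{jk}+[X_j,X_k]u_l-[X_j,X_l]u_k-[X_k,X_l]u_j.$$
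Each commutator is $0$ or $\pm\partial_\zeta$. Together with (6), this shows that
$$X_jX_ku_l\ \text{ is the divergence of a remainder.}\tag{7}$$

**Step 2: chains of averages.** Let $\Box_r$ be the coordinate box $|w_k|\le r$, with $|\zeta|\le r\max(r,1)$ in $\mathrm{Nil}$. Then $B(o,r/C)\subset\Box_r\subset B(o,Cr)$ for all $r>0$.

Fix a small constant $c_0$. Given a ball $B(x_0,t)\subset\Omega$ with $t\ge1/c_0$ and a point $x$ in it, put $r_j=(1-c_0)^jt$. Let $x_j$ lie at distance $\min\{r_j,d(x,x_0)\}$ from $x$ on a minimising geodesic to $x_0$. Then
$$B(x_j,r_j)\subset B(x_0,t)\cap B(x,2r_j).$$
Let $\psi_j$ be a fixed smooth even probability density on $\Box_1$, rescaled and translated to $x_j\Box_{c_0r_j}$. Note that $\psi_0$ does not depend on $x$. Let $n$ be the last index with $c_0r_n\ge1$.

In the rescaled coordinates at $x_j$, the difference $\psi_j-\psi_{j+1}$ has integral zero, bounded derivatives, and support in a cube whose size does not depend on $c_0$. It is therefore the divergence of a field $F_j$ with bounded derivatives, supported in a slightly larger cube. For small $c_0$ that cube lies in $B(x_j,r_j)$.

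For $j\le n$ we may take $F_j$ horizontal, because $f\partial_\zeta$ and $(X_2f)X_1-(X_1f)X_2$ have the same divergence. Undoing the scaling gives
$$\int(\psi_{j+1}-\psi_j)f=\int df(F_j),\tag{8}$$
with
$$|F_j|\le Cr_j^{1-Q},\quad|\nabla F_j^k|\le Cr_j^{-Q}\quad(j\le n),\qquad|F_j|\le Cr_j^{-2}\quad(j\ge n).$$
Here $F_j^k$ are the components in the frame $(X_k)$.

**Step 3: the rotation is estimable.** Use the chain in $B(o,t)$, where $1/c_0\le t\le R$. For $j\ge n$ apply (8) to $U$. For $j<n$ apply it to $X_ku_l$, which differs from $U_{lk}$ by a remainder, and integrate by parts using (7). Summing gives
$$U(x)-\int\psi_0U=\int_{B(o,t)}k_t(x,y)\,b(y)\,dy,\qquad|k_t(x,y)|\le C\min\{d(x,y)^{-2},d(x,y)^{-Q}\},\tag{9}$$
where $k_t$ is known and $b=b(U,\omega)$ is a vector of remainders. By Schur's test, this kernel has norm $O(\log N)$ on every $L^p$, $1\le p\le\infty$.

First normalise $\Theta(o)=I$ and put $\mu(t)=\max_{B(o,t)}|U|$. Then $\mu(1/c_0)=O(\delta)$. Applying (9) at $x$ and at $o$ gives
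$$\mu(t)\le C(\log N)(\delta+\mu(t)^2).$$
Since $\mu$ is continuous, $\mu(R)\le2C\delta\log N$.

Next rotate $Z$, by an angle $\lesssim\delta$, so that $\int\psi_0\Theta$ is symmetric for $t=R$. Polar decomposition provides this rotation. Then $\int\psi_0U=\frac12\int\psi_0(U+U^{\mathsf T})$ can be absorbed in the right side of (9). We obtain the exact equation
$$U=T\,b(U,\omega),\qquad\|U\|_\infty\lesssim\delta,$$
with $T$ known and of norm $O(\log N)$ on every $L^p$.

For arguments of size $\lesssim\delta$, the map $U\mapsto b(U,\omega)$ has Lipschitz constant $\lesssim\delta$. So the iterates $U_0=0$, $U_{m+1}=Tb(U_m,\omega)$ satisfy $\|U_m-U\|_\infty\lesssim\delta^{m+1}$. By Lemma 1, $U$ is estimable, and hence so is $dW$.

**Step 4: positions.** Use the chain from $o$ to the point $x$ chosen for node $i$. Let $P_j=\int\psi_j\varphi$, averaged in coordinates, and let $\bar W_j$ be its horizontal part. Translations are affine, so we may normalise $P_0=o$.

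For $j<n$ put $D_j=P_j^{-1}P_{j+1}$. Its horizontal part is $\int dW(F_j)$, which has size $O(r_j)$. Lemma 1 estimates it with error $\prec\eta r_j^{1-Q/2}$. Since $n=O(\log N)$, in $\mathbb R^3$ this gives $P_n$ with error $\prec\eta$.

In $\mathrm{Nil}$ the horizontal error is $\prec\eta/r_j$. The fibre coordinate of $\varphi$ has differential $\theta+\tau+\frac12W\wedge dW$, and $\theta(F_j)=0$. So the fibre part of $D_j$ is
$$\int\big(\tau+\tfrac12(W-\bar W_j)\wedge dW\big)(F_j).\tag{10}$$

Apply Step 2 inside $B(x_j,r_j)$, where the first density of every chain is $\psi_j$. This expresses $r_j^{-1}(W-\bar W_j)\mathbf 1_{B(x_j,r_j)}$ as a known operator applied to $dW$. The kernel is at most $Cr_j^{-1}\min(d^{-2},d^{1-Q})$ and vanishes for $d>2r_j$, so the operator has bounded norm on every $L^p$. The field is therefore estimable, and so is its product with $dW$. Because $Q=4$, the test field $r_jF_j$ is bounded and has bounded square integral. Lemma 1 now estimates (10) with error $\prec\eta$.

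Thus $D_j^{-1}\hat D_j=(e_j,f_j)$ with $e_j\prec\eta/r_j$ and $f_j\prec\eta$. The product $q_j=D_{j+1}\cdots D_{n-1}$ has horizontal part $O(r_j)$. Hence both coordinates of
$$q_j^{-1}(e_j,f_j)\,q_j=\big(e_j,\ f_j+e_j\wedge w(q_j)\big)$$
are $\prec\eta$. Replacing one factor at a time gives $d(\hat P_n,P_n)\prec\eta$ for $\hat P_n=\hat D_0\cdots\hat D_{n-1}$.

Finally, $\Phi(x)$ is affine and $\psi_n$ has mean $x_n$, so $P_n$ is within $O(\delta)$ of $\Phi(x)x_n$. Also $|\Theta(x)-I|\lesssim\delta$ and $x_n^{-1}\hat z_i$ is bounded. Hence $\tilde z_i=\hat P_nx_n^{-1}\hat z_i$ has error $\prec\delta$.

### S3.2 Sol

Write $\varphi=(\varphi^1,\varphi^2,z+s)$. The forms $e^zdx$, $e^{-z}dy$ and $dz$ are invariant under $G$, so (5) gives
$$ds=dz\circ\Lambda,\qquad e^zd\varphi^1=e^{-s}(e^zdx)\circ(I+\Lambda),\qquad e^{-z}d\varphi^2=e^{s}(e^{-z}dy)\circ(I+\Lambda).\tag{11}$$
Normalise $s$ to have mean zero on $\Omega$.

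**The height.** We use canonical paths, as in Diaconis and Stroock (1991). Given $q,q'\in\Omega$ and $t\in[0,1]$, move vertically from $q'$ to height $-R+t$ and adjust $x$ to that of $q$. Then move to height $R-t$, adjust $y$, and move vertically to $q$. This path has length $O(R)$. Averaging over uniform $q'$ and $t$ gives $s=T(ds)$, where $T$ is known and has norm $O(R)$ on $L^\infty$.

If $q$ is uniform too, each vertical segment lies over a uniform point $(x,y)$. The expected integral of $|\xi|$ along it is at most $2R\|\xi\|_1$. Along each horizontal segment, the expected integral is at most $2e$ times the mean of $|\xi|$ on a slab of height one, and so at most $4eR\|\xi\|_1$.

Thus $T$ has norm $O(R)$ on $L^1$, and by interpolation on every $L^p$. Since $R=O(\log N)$, the field $s$ is estimable and $\|s\|_\infty\lesssim\delta$. Taylor expansion shows that $e^{\pm s}$ are estimable. By (11), so are $e^zd\varphi^1$ and $e^{-z}d\varphi^2$.

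**The horizontal coordinates.** A *cell* at height $z$ is a coordinate box in $\Omega$ with sides of order $e^{-z}$, $e^z$ and $1$. For overlapping cells, the difference of the means of a function $f$ is $\int df(F)$, where $F$ is bounded and supported in a cell containing both.

Translate $Z$ in $x$ so that $\varphi^1$ has mean zero on a fixed cell at the top of $\Omega$. Join a cell containing $q=(x,y,z)$ to that cell by rising to the top and then moving along the top. The second part uses $O(e^{2R})$ cells. The mean of $\varphi^1$ near $q$ is then the integral of $e^zd\varphi^1$ against a known field $f$ with
$$|f|\le Ce^{-z},\qquad\int|f|^2\le C\Big(\sum_{k\ge0}e^{-2(z+k)}+e^{2R}e^{-2R}\Big).$$
Lemma 1 estimates this mean with error $\prec\eta(e^{-z}+1)$. By (11), $\varphi^1-x$ varies by $\lesssim\delta e^{-z}$ on the cell. We therefore obtain $\varphi^1(q)$ with error $\prec e^{-z}(\delta+\eta e^R)$.

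The same argument at the bottom of $\Omega$ gives $\varphi^2(q)$ with error $\prec e^z(\delta+\eta e^R)$. Use $z$ as the estimate of the height. Then
$$d(\hat\varphi(q),\varphi(q))\prec\delta+\eta e^R\le\delta+\eta V^{1/2}.$$
Since $\Phi(q)$ is left multiplication by $\varphi(q)q^{-1}$, take $\tilde z_i=\hat\varphi(q)q^{-1}\hat z_i$.

### S3.3 The remaining bundle and the products

Normalise $\Phi(o)$ to be the identity. On a minimising geodesic take points $o=x_0,\dots,x_n=x$ with steps of length $\rho$, the last possibly shorter. Then $n=O(R)$ and
$$\Phi(x)=g_1\cdots g_n,\qquad g_j=\Phi(x_{j-1})^{-1}\Phi(x_j).$$

**Hyperbolic base.** In $\widetilde{\mathrm{SL}}$ and $\mathbb H^2\times\mathbb R$, Killing fields satisfy $|K(y)|\le C|K|_xe^{d(x,y)}$. For the horizontal part this is the Jacobi field bound in $\mathbb H^2$. The vertical part is constant in the product. In the bundle it satisfies $d(\theta(K))=-\iota_Kd\theta$, so it obeys the same bound.

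By Proposition 3, with probability tending to one we have estimates $\hat g_j=g_j\exp K_j$ with $|K_j|_{x_j}\le N^\varepsilon\eta$. The point $q_j=g_{j+1}\cdots g_n\hat z_i$ satisfies
$$d(x_j,q_j)=d(\varphi(x_j),\Phi(x)\hat z_i)\le(1+C\delta)R+2\rho=R+O(1).$$
Replacing one factor at a time bounds the error of $\hat g_1\cdots\hat g_n\hat z_i$ by
$$\sum_j|K_j(q_j)|\le CN^\varepsilon\eta Re^R\lesssim N^\varepsilon\eta V.$$

**Spherical base.** Write $g_j=(O_j,t_j)\in SO(3)\times\mathbb R$, and estimate $t_j$ and the entries of $O_j$ with bias at most $N^{-3}$. Use separate classes for the ten residues of $j$ modulo ten, so that the estimates are independent. The sum of the $\hat t_j$ has error $\prec\eta\sqrt n$.

The matrices $M_j=\hat O_1\cdots\hat O_j(\mathbb E\hat O_1\cdots\mathbb E\hat O_j)^{-1}$ form a martingale. Burkholder's inequality gives, for $q\ge2$,
$$\|M_j-I\|_{L^q}^2\lesssim\eta^2\sum_{k<j}\|M_k\|_{L^q}^2.$$
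Since $\eta^2n\le Cr_N^2\le CN^{-2c}$, it follows that $M_n-I\prec\eta\sqrt n$. Project the estimated product onto $SO(3)$. The resulting error is $\prec\eta V^{1/2}$.

### S3.4 Hyperbolic space

Put $t=e^{-R}$. For $\nu$ in the sphere at infinity, let $x_\nu\in\partial\Omega$ lie on the ray from $o$ to $\nu$, and define $f(\nu)=\Phi(x_\nu)\nu$.

At $\nu$, the visual metric from $x_\nu$ is $e^R$ times the round metric, while $|dx_\nu|=\sinh R\,|d\nu|$. Hence $df=\Phi(x_\nu)_*(I+m)$, where $m$ is linear in $\omega$ with bounded known coefficients. So $f$ is an orientation-preserving local diffeomorphism of the sphere, and therefore a diffeomorphism. Each $\Phi(x_\nu)$ is conformal, so the Beltrami coefficient $\mu$ of $f$ is that of $I+m$. It is $O(\delta)$ and is estimable on $\partial\Omega$.

We solve the Beltrami equation by the series of Ahlfors and Bers (1960), written on the line bundle $\mathcal O(1)$. Let $e_0,e_1$ be the homogeneous coordinates, and let $\nabla'$ be the $(1,0)$ part of the Chern connection. Since $H^1(\mathbb{CP}^1,\mathcal O(1))=0$, the elliptic operator $\bar\partial$ has a right inverse $P$ of order $-1$. It maps $L^p$ to $W^{1,p}$ for $1<p<\infty$ and has kernel $O(|\nu-\nu'|^{-1})$. The sections
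$$F_k=\sum_{j\ge0}(P\mu\nabla')^je_k$$
satisfy $\bar\partial F_k=\mu\nabla'F_k$ and $\|F_k-e_k\|_{W^{1,p}}\le C_p\delta$.

The map $[F_0:F_1]$ is uniformly near the identity and solves the same Beltrami equation as $f$. Its composition with $f^{-1}$ is holomorphic of degree one. After applying an isometry to $Z$, we may thus assume $f=[F_0:F_1]$.

By Lemma 1, $\mu\nabla'F_k$ is estimable. Consider the integral in $F_k=e_k+P(\mu\nabla'F_k)$. The region $|\nu-\nu'|\le t$ contributes at most $C_p\delta t^{1-2/p}$ for every $p>2$, which is $\lesssim\delta t$. On the rest, Lemma 1 applies with $B=Ct\sqrt R$. So $f(\nu)$ is estimated with error $\prec\delta t$.

Choose $\nu_1,\nu_2,\nu_3$ within $t$ of $\nu$, at mutual distances of order $t$. They are uniformly separated in the visual metric from $x_\nu$, in which $\Phi(x_\nu)^{-1}f$ moves each of them by $O(\delta)$. The Möbius map sending the $\nu_k$ to the $f(\nu_k)$ therefore sends $x_\nu$ to within $O(\delta)$ of $\varphi(x_\nu)$.

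Morrey's inequality, applied to $f$ minus the identity with $p$ large, shows that the $f(\nu_k)$ also have mutual distances of order $t$. Replacing them by their estimates gives $\varphi(x_\nu)$ within $N^\varepsilon\delta$, with probability tending to one, for polynomially many $\nu$ at once.

An interior point $x$ lies on a diameter of $\Omega$. The image of this diameter under $\varphi$ has speed $1+O(\delta)$ and geodesic curvature $O(\delta)$. In $\mathbb H^3$ such a curve stays within $O(\delta)$ of its chord, and each of its arcs is at most $1+O(\delta)$ times as long as the chord of that arc. So $\varphi(x)$ is within $O(\delta R)$ of the point dividing the chord in the same ratio. By convexity of the distance, errors at the endpoints are not magnified.

Finally, the values of $\varphi$ on a fixed non-degenerate tetrahedron in $\Omega$ near $x$ determine $\Phi(x)\hat z_i$ to the same order. This completes the proof of Proposition 4. ∎

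## S4 Lower bounds

For Bernoulli laws with log-odds $l$ and $l'$, Taylor's theorem gives
$$\mathrm{KL}\le\tfrac12(l-l')^2e^{\max(l,l')}.\tag{12}$$

Let $Z$ be a typical uniform sample from $\Omega^{3\rho/2}$. It satisfies the counts of Definition 1 with a constant depending only on $\mathcal M$, for all radii between $\lambda^{-1/4}/4$ and $4$ and all centres in $\Omega^{3\rho/2}$. Each of the finitely many regions used below receives a share of the nodes comparable to its share of the volume.

*Proof of Proposition 2.* The hypothesis implies $R\ge c\log N$.

**Shears.** In $\mathrm{Sol}$ put $L=e^R$. In $\mathbb S^2\times\mathbb R$ put $L=R$ and call the linear coordinate $x$. Let $\chi_0$ be smooth, equal to one on $[-1/8,1/8]$ and supported in $(-1/4,1/4)$. Obtain $Z'$ by applying
$$x\mapsto x+sL\chi_0(x/L),\qquad s=\frac{N^{-\varepsilon}}{\lambda\sqrt V}.$$
This map preserves $\Omega$ and is $(1+O(s))$-bi-Lipschitz on $\mathcal M$. Hence $Z'\in\mathcal Z$.

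The bound (3) persists with $\beta(1-Cs)$ in place of $\beta$, because either $h=0$ or $sR\to0$. By (12) the divergence is $\lesssim s^2\lambda N=N^{-2\varepsilon}$.

Take the three sets of nodes with $x/L$ in $[-1/2,-1/4]$, $[-1/8,1/8]$ and $[1/4,1/2]$. In $\mathrm{Sol}$ also require $z\ge(1-\varepsilon)R$, and add a fourth set consisting of the nodes with $z\le0$. The shear moves the middle set by $sL$ in $x$ and fixes the outer two. On any three representatives, every affine function of $x$ therefore differs from the shear by at least $sL/2$ at one of them.

In $\mathbb S^2\times\mathbb R$, isometries act affinely on $x$. So $D\ge sR/2$, which suffices.

In $\mathrm{Sol}$, an isometry that reverses the height forces $D\ge(1-\varepsilon)R$, by comparing the first and fourth sets. Every other isometry acts affinely on $x$. A path of length $D$ starting at height $z$ changes $x$ by at most $De^{D-z}$. Hence
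$$De^D\ge\tfrac12se^{(2-\varepsilon)R}\ge N^{-3\varepsilon}V^{1/2}/\lambda.$$

**Earthquakes.** In $\widetilde{\mathrm{SL}}$ or $\mathbb H^2\times\mathbb R$, let $\mathcal W$ be the vertical wall over a base geodesic through the origin. Let $K$ be the Killing field that covers unit translation along this geodesic and is horizontal at $o$. It commutes with fibre translation, and the two flows together act transitively on $\mathcal W$. So $|K|=1$ on $\mathcal W$.

Obtain $Z'$ by applying $\exp(sK)$, with $s=N^{-\varepsilon}/\lambda$, to the nodes on one side of $\mathcal W$. Distances from $o$ change by at most $s$. Nodes near the wall move by $O(s)=o(\lambda^{-1/4})$, and away from the wall the map is a local isometry. Hence $Z'\in\mathcal Z$.

Only distances across the wall change. A minimising geodesic between the two sides meets $\mathcal W$, so each changes by at most $s$.

The base segment between two opposite nodes passes within unit distance of one of $O(R)$ fixed points $c_k$. At most $C\lambda Re^r$ nodes project to within $r$ of a given $c_k$. Since $\beta\ge1$,
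$$\sum_{\text{opposite }i,j}e^{-\beta d(z_i,z_j)}\le C\sum_k\Big(\sum_ie^{-d_{\mathbb H^2}(w_i,c_k)}\Big)^2\le C\lambda^2R^5.$$
By (12) the divergence is $\lesssim s^2\lambda^2=N^{-2\varepsilon}$.

Take four separated angular sectors away from the wall, three on the fixed side and one on the moved side. In each keep the nodes of base radius at least $(1-\varepsilon)R$. By rotational symmetry and $V\ge ce^R$, each set contains a positive fraction of the nodes.

Work in the Poincaré disc. The isometry $\bar g$ covered by $g$ sends the four chosen base points to within Euclidean distance
$$t=CDe^De^{-(1-\varepsilon)R}$$
of their positions in $Z'$. We claim that $t\ge cs$, and may assume that $t$ is small.

The map $\bar g$ nearly fixes three separated points near the unit circle. It cannot reverse orientation, for it would then be near the inversion in that circle and would not preserve the disc. So it is a Möbius map within $Ct$ of the identity on the disc. The earthquake moves the fourth point by at least $cs$ in the Euclidean metric, which proves the claim. Therefore
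$$De^D\ge cse^{(1-\varepsilon)R}\ge N^{-3\varepsilon}V/\lambda.\qquad∎$$

*Proof of Theorem 1(ii) and (iii).* We use Le Cam's two-point argument. Suppose that the divergence between two laws tends to zero and that their events of success are disjoint. By Pinsker's inequality, one of the two events has probability at most $1/2+o(1)$ under its own law.

If $V^\kappa<\lambda^{1/2}$, then $r_N\le2\lambda^{-1/2}$. Move $z_1$ by $t=N^{-\varepsilon/2}\lambda^{-1/2}$ along a minimising geodesic towards a node at distance at least $\rho/4$. The configuration stays in $\mathcal Z$. By (3) and (12), the divergence is $\lesssim\lambda t^2=N^{-\varepsilon}$. One distance changes by $t$, so no estimate has loss below $t/4$ for both configurations. This proves (ii) in this case.

Otherwise $r_N\le2V^\kappa/\lambda$, and we use Proposition 2. Suppose that one estimate, after suitable isometries, is within $D/2$ of each of $Z$ and $Z'$ on all but $c_\varepsilon N/3$ nodes. Then some isometry brings $Z$ within $D$ of $Z'$ on a node from each of the distinguished sets.

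For (ii), apply the proposition with $\varepsilon/4$ in place of $\varepsilon$, which we may assume small. It excludes $D=2N^{-\varepsilon}\min(r_N,1)$.

For (iii), apply it with $\varepsilon<\min(c/6,1/2)$. Since $R$ is at least a multiple of $\log N$, it excludes $D=2c'\log N$ for small $c'$. Taking also $c'\le c_\varepsilon/3$ completes the proof. ∎
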